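# Instance-Optimal Regret for Decision-Weighted Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-weighted flow matching (DW-FM) trains a scenario generator with extra weight on outcomes that matter to a downstream decision. Its known regret bound assumes that the learned flow stays close to the training path, involves a supremum of adjoint gradients, and contains a bias that survives perfect training. For a Gaussian base law, we remove all three by changing only how the trained field is used. A stopped stochastic sampler with inverse-weighted scenarios has regret at most $4\sqrt{V\varepsilon}+\widetilde O(L\sqrt d\,\varepsilon)$. Here $\varepsilon$ is the weighted excess risk plus an arbitrarily small tolerance, $L$ is a Lipschitz constant of the reweighted loss, and $V$ is an integrated conditional variance. The field need not be continuous and the data need not have a density. We prove a lower bound in terms of the same quantity at every data law, with universal constants, and show that a remainder of order $\sqrt d\,\varepsilon$ is necessary. For constrained mean-CVaR problems under margin and quadratic-growth conditions, the optimal regret has order $\varepsilon\log(1/\varepsilon)$.

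## 1 Introduction

In contextual stochastic optimization, a generative model supplies scenarios and a solver turns them into a decision. The model is fitted by regression but judged by regret. A guarantee for this pipeline must convert the first kind of error into the second.

Xie, Wu, Chen, Su and Chen [1] introduced DW-FM and gave such a conversion. Their main result, Theorem 5.6, is

$$
\mathbb E[\mathrm{Reg}]\le 2\,\mathbb E\sqrt{2AB\,(E_w+B_{\rm tilt})}. \tag{1}
$$

Here $E_w$ is the weighted excess risk. The constant $A$ bounds the density ratio between the learned ODE path and the training path. The constant $B$ bounds squared adjoint gradients relative to the effective weight, uniformly over states and decisions. The bias $B_{\rm tilt}$ measures how far weighting moves the regression target.

Training controls only $E_w$. The constants $A$ and $B$ are assumed finite, and the bias is reduced by weakening the weights. The faster conversion in [1, Appendix C] needs an unconstrained problem and a smooth loss, so it excludes the CVaR problems that motivate the method. We therefore ask: *how much regret does a given weighted excess risk force on a given problem?*

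Our answer uses the variance of the reweighted loss that remains after a noisy scenario is observed, integrated over noise levels. A martingale argument shows that this quantity controls regret. A perturbation argument, valid for arbitrary measures in every dimension, shows that no procedure can replace it by something substantially smaller.

The paper makes four contributions.

- We bound regret for the unchanged DW-FM objective without tilting bias, path overlap, sensitivity coverage or adjoint regularity (Theorem 5.3).
- We show that, for unit weights, our sensitivity is at most a universal multiple of the *average* of the quantity whose supremum is $B$ (Proposition 5.4).
- We prove a corresponding lower bound at every instance, and show that the remainder in the upper bound is also needed (Theorem 5.5 and Proposition 5.6).
- We obtain the sharp rate $\varepsilon\log(1/\varepsilon)$ for mean-CVaR decisions. The upper bound covers the discontinuous weights that DW-FM produces for this loss (Theorem 5.8).

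## 2 Related Work

**Generative Models and Regret.** Our setting and training objective are those of [1]. Hong, Huang and Li [2] bound the regret of generate-then-optimize methods by a distribution-learning error and a scenario-sampling error. Huang, Li and Huang [3] convert velocity error into Wasserstein error using Lipschitz control of the fields. A bound through a distributional distance treats all losses in a class alike. Ours depends on the loss difference between the chosen and optimal decisions, which is what yields fast rates.

**Error Propagation in Stochastic Samplers.** Applying Girsanov's theorem over dyadic noise levels goes back to Oko, Akiyama and Suzuki [4]. Azangulov, Deligiannidis and Rousseau [5] combine it with a modification that localizes the sampler. Both bound $W_1$, and we use both ideas. Closest to our Theorem 5.1 is the work of Giapitzakis, Moitra, Risteski and Rohatgi [6]. They bound the error of a single bounded statistic by a leading term built from its posterior means, plus a quadratic remainder. They assume a score error bounded uniformly in time, and their lower bound is a worst case over laws with a given Poincaré constant. Our bound has the same two-term form, but uses only the integrated flow-matching loss and has a converse at each law.

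**Weighted Objectives and Information-Theoretic Tools.** It is known that endpoint weighting amounts to flow matching for a tilted law [7, 8]. Undoing the tilt is ordinary importance sampling. We also use the Gaussian-channel description of stochastic localization [9], Verdú's mismatched-estimation formula [10], and the two-point approach to lower bounds [11]. To our knowledge, the perturbation inequality of Lemma A.2 is new.

## 3 Problem Formulation

We fix a context $x$ and suppress it. Every object below may depend on it. The outcome $S$ has law $q$ on a closed convex set $\mathcal S\subseteq\mathbb R^d$, possibly $\mathbb R^d$ itself. A decision $z\in\mathcal Z$ has an integrable loss $\ell(z,S)$ and regret

$$
\mathrm{Reg}(z;q)=\mathbb E_q\ell(z,S)-\inf_{y\in\mathcal Z}\mathbb E_q\ell(y,S).
$$

We abbreviate this to $\mathrm{Reg}(z)$ and let $z^\star$ be an optimal decision. As in [1], we take the true and plug-in risks to be finite and their minimizers to exist.

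Let $w:\mathcal S\to(0,\infty)$ be a known measurable weight. The choice in [1] is $w=1+\lambda|\nabla_s\ell(z^{\rm ref},\cdot)|^2$ for a reference decision $z^{\rm ref}$. We assume throughout that

$$
N:=\mathbb E_q\big[w(S)(d+|S|^2)\big]<\infty .
$$

Draw $S_0\sim\mathcal N(0,I_d)$, $S_1\sim q$ and $T\sim\mathrm{Unif}[0,1]$ independently. Put $S_t=(1-t)S_0+tS_1$ and $\Delta=S_1-S_0$. The DW-FM loss of a field $v$ is $\mathbb E[w(S_1)|v(T,S_T)-\Delta|^2]$, and $E_w(v;q)$ is its excess over the infimum among measurable fields. A field is *admissible* if it is Borel, locally bounded on $(0,1)\times\mathbb R^d$, and has finite loss.

For a law $\nu$ with finite second moment, let $u_\nu(t,s)=\mathbb E[\Delta\mid S_t=s]$ with $S_1\sim\nu$. Let $\mathcal E_\nu(v)=\mathbb E|(v-u_\nu)(T,S_T)|^2$ be the unweighted excess risk under $\nu$.

**Definition 3.1 (Integrated conditional variance).** Let $Y_r=rS+G$, with $S\sim\nu$ and $G\sim\mathcal N(0,I_d)$ independent. For $f\in L^2(\nu)$, set

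$$
\mathrm{mmse}_r(f)=\mathbb E\,\mathrm{Var}\big(f(S)\mid Y_r\big),\qquad V_\nu(f)=\int_0^\infty \mathrm{mmse}_r(f)\,dr .
$$

The integrand is nonincreasing, since for $\rho<r$ one can simulate $Y_\rho$ from $Y_r$. For the decision problem, define

$$
\bar w=\mathbb E_qw,\qquad \nu=\frac{wq}{\bar w},\qquad f_z=\frac{\ell(z,\cdot)-\ell(z^\star,\cdot)}{w},\qquad V(z)=\bar w\,V_\nu(f_z).
$$

**Proposition 3.2.**

(a) $E_w(v;q)=\bar w\,\mathcal E_\nu(v)$ and $\mathrm{Reg}(z)=\bar w\,\mathbb E_\nu f_z$.

(b) If $f$ is an $L$-Lipschitz function of a rank-$k$ orthogonal projection of $s$, and $\mathrm{Cov}_\nu(S)\preceq\varsigma^2I$, then $V_\nu(f)\le2k\varsigma L^2$.

Part (a) is the known tilting identity. Part (b) shows that the sensitivity of a Lipschitz function is always finite, even for atomic or multimodal laws. For a function of a few portfolio returns, the bound does not involve $d$.

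## 4 Inverse-Weighted Decisions from a Stopped Sampler

### 4.1 From Velocities to Denoisers

With $r=t/(1-t)$, we have $S_t/(1-t)=rS_1+S_0$. Define the true and learned denoisers by

$$
m_r(y)=\mathbb E_\nu[S\mid Y_r=y],\qquad \widehat m_r(y)=\frac{1}{1+r}\Big(y+v\Big(\frac r{1+r},\frac y{1+r}\Big)\Big).
$$

Since $S_1=S_t+(1-t)\Delta$, they differ by $(1-t)(v-u_\nu)$. As $dr=dt/(1-t)^2$,

$$
\mathcal E_\nu(v)=\int_0^\infty \mathbb E|\widehat m_r(Y_r)-m_r(Y_r)|^2\,dr. \tag{2}
$$

### 4.2 The Sampler and the Plug-in Decision

Choose a resolution $H=2^n$ with $n\ge1$. Set

$$
J=2n,\qquad r_j=2^j/H\quad(0\le j\le J),\qquad b=1+\sqrt d+5\sqrt{\log H}.
$$

Let $\Pi$ be the Euclidean projection onto $\mathcal S$. One scenario $\widehat S$ is generated as follows.

1. Draw $U_{r_0^2}\sim\mathcal N(0,r_0^2I_d)$, and write $\xi_r=U_{r^2}/r^2$ throughout. If $|\xi_{r_0}|\ge b/r_0$, set $\zeta=r_0$ and return $\Pi(0)$.
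2. Otherwise run $dU_\tau=\widehat m_{\sqrt\tau}(U_\tau/\sqrt\tau)\,d\tau+dW_\tau$, where $W$ is a Brownian motion.
3. Let $\zeta$ be the first $r$ such that $r\in(r_j,r_{j+1}]$ and $|\xi_r-\xi_{r_j}|\ge b/r_j$ for some $j<J$. If there is none, let $\zeta=H$. Return $\Pi(\xi_\zeta)$.

Step 2 is the usual reverse diffusion in other coordinates. Its drift is bounded until the stopping time, so Girsanov's theorem gives a weak solution that is unique in law. The decision is

$$
\widehat z\in\operatorname*{arg\,min}_{z\in\mathcal Z}\ \mathbb E\big[\ell(z,\widehat S)/w(\widehat S)\big].
$$

The scenario weights are positive, so convexity in $z$ is preserved. The procedure needs no knowledge of $q$, $\bar w$, $V$ or the excess risk.

## 5 Theoretical Analysis

### 5.1 Control of a Single Expectation

We first bound the error of the sampler on one test function.

**Theorem 5.1.** Let $\nu$ be a law on $\mathcal S$ with $\sigma^2=\mathbb E_\nu|S|^2<\infty$, and let $v$ be admissible. Put $\varepsilon_\nu=\mathcal E_\nu(v)+(d+\sigma^2)/H$. For every $L$-Lipschitz $f:\mathcal S\to\mathbb R$,

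$$
\big|\mathbb Ef(\widehat S)-\mathbb E_\nu f\big|\le4\sqrt{V_\nu(f)\,\varepsilon_\nu}+20\,bL\,\varepsilon_\nu .
$$

The sampler does not depend on $f$. We may therefore apply the theorem to the loss of the decision that the sampler itself selects.

### 5.2 Population Regret without Tilting Bias

**Assumption 5.2 (Lipschitz loss differences).** Every $f_z$ is $L$-Lipschitz on $\mathcal S$.

This is a condition on known functions and does not involve the learned field. It holds, for example, if $\mathcal S$ is compact, $w\ge1$ is Lipschitz, and the losses are uniformly bounded and Lipschitz. Under it, define the *regret modulus*

$$
\Psi(\varepsilon)=\sup_{z\in\mathcal Z}\Big\{\sqrt{V(z)\,\varepsilon}-\mathrm{Reg}(z)\Big\}.
$$

**Theorem 5.3.** Let $v$ be admissible and put $\varepsilon=E_w(v;q)+N/H$.

(a) Under Assumption 5.2,

$$
\mathrm{Reg}(\widehat z)\le4\sqrt{V(\widehat z)\,\varepsilon}+20\,bL\varepsilon,
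\qquad
\mathrm{Reg}(\widehat z)\le\Psi(64\varepsilon)+40\,bL\varepsilon .
$$

Consequently, over a random context $X$,

$$
\mathbb E[\mathrm{Reg}_X(\widehat z_X)]\le4\,\mathbb E\sqrt{V_X(\widehat z_X)\,\varepsilon_X}+20\,b\,\mathbb E[L_X\varepsilon_X].
$$

(b) Without Assumption 5.2, every $L$-Lipschitz $g\le f_{\widehat z}$ on $\mathcal S$ gives

$$
\mathrm{Reg}(\widehat z)\le\bar w\,\mathbb E_\nu(f_{\widehat z}-g)+4\sqrt{\bar wV_\nu(g)\,\varepsilon}+20\,bL\varepsilon .
$$

None of $A$, $B$ or $B_{\rm tilt}$ appears. The tolerance $N/H$ can be made arbitrarily small, at a cost of order $\sqrt{\log H}$ in the remainder. Under Assumption 5.2, a vanishing excess risk thus gives vanishing regret with $\lambda$ held fixed.

To compare the leading term with (1), recall the adjoint equation of [1]:

$$
\partial_t\phi_z+u_q^\top\nabla\phi_z=0,\qquad \phi_z(1,\cdot)=\ell(z,\cdot)\ \text{ on }\mathcal S .
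$$

Its envelope is $M=\sup_z|\nabla\phi_z|^2$.

**Proposition 5.4.** Let $w\equiv1$ and $\ell(z,\cdot)\in L^2(q)$ for all $z$. Suppose that each $\phi_z$ is continuous on $[0,1]\times\mathbb R^d$ and is a $C^1$ solution for $t<1$. Then $\sup_zV(z)\le64\,\mathbb E\,M(T,S_T)$.

For unit weights, the hypotheses of (1) give $M\le B$ and $A\ge1$. Up to a universal factor, our leading term therefore drops $A$ and replaces the supremum of $M$ by its mean.

### 5.3 Optimality at Every Instance

Suppose that a procedure receives the field $u_\nu$. Let $\mathcal Q_\varepsilon$ consist of the laws $q'$ with $q/3\le q'\le3q$ and $E_w(u_\nu;q')\le\varepsilon$. The field is $\varepsilon$-accurate for each of them. Even if the procedure knows $q$ and has unlimited computation, its worst regret over these laws is at least

$$
\mathfrak M(\varepsilon)=\inf_\pi\sup_{q'\in\mathcal Q_\varepsilon}\mathbb E_{y\sim\pi}\mathrm{Reg}(y;q'),
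$$

where $\pi$ ranges over randomized decisions.

**Theorem 5.5.** For every $(q,w,\ell,\mathcal Z)$ satisfying Assumption 5.2, every resolution $H$ and every $\varepsilon\ge N/H$,

$$
\mathfrak M(\varepsilon)\ge\tfrac13\Psi(\varepsilon/32)-\tfrac16\,bL\varepsilon\log H .
$$

The same modulus governs Theorems 5.3 and 5.5. The bounds differ by a universal factor, a universal rescaling of $\varepsilon$, and a remainder that is linear in $\varepsilon$ up to logarithms. For example, suppose that $z$ is a second optimal decision with $V(z)>0$. Taking $H\asymp1/\varepsilon$ gives $\mathfrak M(\varepsilon)\ge(1-o(1))\sqrt{V(z)\varepsilon}/17$.

The remainder in the upper bound is also necessary.

**Proposition 5.6.** Let $d\ge30$, $\mathcal S=\mathbb R^d$, $w\equiv1$ and $\varepsilon>0$. There are two decisions with $1$-Lipschitz losses, two laws and one admissible field with the following properties. Under both laws, $V\equiv0$ and the excess risk is at most $\varepsilon$. Every randomized decision has expected regret at least $\sqrt d\,\varepsilon/51$ under one of the laws.

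### 5.4 The Sharp Rate for Mean-CVaR Decisions

Let $z=(p,\eta)$ range over a compact subset of the product of the probability simplex and $\mathbb R$. For $\alpha\in(0,1)$ and $\beta,\gamma\ge0$, the mean-CVaR objective corresponds to the loss [12]

$$
\ell(z,s)=-p^\top s+\gamma\Big(\eta+\frac{(-p^\top s-\eta)_+}{1-\alpha}\Big)+\beta|p|^2 .
$$

Use the weight of [1] with $z^{\rm ref}\in\mathcal Z$, taking either one-sided gradient at the kink. This weight is constant on each side of a hyperplane. Let $\mathrm{dist}(s)$ be the distance from $s$ to the union of the kink hyperplanes of $z^\star$ and $z^{\rm ref}$.

**Assumption 5.7 (Margin and quadratic growth).** The set $\mathcal S$ is compact. There are $K,\mu>0$ such that $q(\mathrm{dist}(S)\le u)\le Ku$ for all $u>0$, and $\mathrm{Reg}(z)\ge\mu|z-z^\star|^2$ for all $z$.

The margin condition holds when two portfolio returns have bounded densities. Growth is required only of the true risk, and constraints may be active.

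**Theorem 5.8.**

(a) Under Assumption 5.7, with $\varepsilon$ as in Theorem 5.3,

$$
\mathrm{Reg}(\widehat z)\le C\varepsilon\big(\log(2+1/\varepsilon)+b\big),
$$

where $C$ depends only on $d,\mathcal S,\mathcal Z,\alpha,\beta,\gamma,\lambda,K,\mu$.

(b) Take $d=1$, $\mathcal S=[-1,1]$, $\eta\in[-1,1]$, $\alpha=1/2$, $\gamma=1$ and $\beta=\lambda=0$. For every $0<\varepsilon\le e^{-7}$, there are two laws satisfying Assumption 5.7 with $K=3$ and $\mu=1/4$, and one admissible field with excess risk at most $\varepsilon$ under both. Every randomized decision has expected regret at least $\varepsilon\log(1/\varepsilon)/640$ under one of these laws.

When $H$ is polynomial in $1/\varepsilon$, the two parts match up to constants.

The problem in part (b) also shows that the bias in (1) is real. Let $q$ be uniform, $z^{\rm ref}=z^\star$ and $\lambda>0$. The weight is $1+9\lambda$ on $s<0$ and $1+\lambda$ on $s>0$. A perfectly trained ODE generates $\nu$, whose median is $-4\lambda/(1+9\lambda)$. The uncorrected plug-in decision then has regret $8\lambda^2/(1+9\lambda)^2$, whereas the bound in part (a) tends to zero as $H\to\infty$.

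## 6 Conclusion

With a stopped sampler and inverse weights, the DW-FM excess risk controls regret without a bias term or any overlap condition. The conversion is governed by an integrated conditional variance, and the same quantity limits every other procedure at every instance. For mean-CVaR decisions with a margin and quadratic growth, it improves a square-root bound to the optimal order $\varepsilon\log(1/\varepsilon)$.

## A Technical Proofs

We use two standard facts. First, let $U_\tau=\tau S+W_\tau$, with $S\sim\nu$ independent of $W$. The posterior of $S$ given the path depends only on its endpoint, and the innovation theorem [13, Ch. 7] gives

$$
dU_\tau=m_{\sqrt\tau}(U_\tau/\sqrt\tau)\,d\tau+d\overline W_\tau, \tag{3}
$$

where $\overline W$ is a Brownian motion in the filtration of $U$. Second, Gaussian concentration gives $\mathbb P(|G|\ge\sqrt d+u)\le e^{-u^2/2}$. In particular,

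$$
\mathbb P(|G|\ge b-1)\le H^{-12}. \tag{4}
$$

### A.1 Proof of Proposition 3.2

Substituting $wq=\bar w\nu$ shows that the DW-FM loss is $\bar w$ times the unweighted loss under $\nu$. The same substitution gives the regret identity.

For (b), extend the Lipschitz function to the whole range of the projection. Predicting $f(S)$ by $f(\mathbb ES)$ or by $f(Y_r/r)$ gives $\mathrm{mmse}_r(f)\le kL^2\min\{\varsigma^2,r^{-2}\}$. Integrate over $r$. $\square$

### A.2 Proof of Theorem 5.1

Extend $f$ to $\mathbb R^d$ as $f\circ\Pi$, which is still $L$-Lipschitz. Let $P$ be the law of $(\xi_r)_{r_0\le r\le H}$ under $U_\tau=\tau S+W_\tau$. Let $Q$ be its law under the sampler, with the drift of $U$ switched off after stopping. On the space of continuous paths, define

$$
\Omega_0=\{|\xi_{r_0}|<b/r_0\},\qquad O_j=\mathbf 1_{\Omega_0}\,\xi_{\zeta\wedge r_j},\qquad F=f(O_J).
$$

Then $\mathbb E_QF=\mathbb Ef(\widehat S)$. Let $\mathcal G_j$ be generated by the path stopped at $\zeta\wedge r_j$. Put $O_{-1}=0$ and $r_{-1}=r_0/2$, and let $\mathcal G_{-1}$ be trivial.

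**Step 1: relative entropy at each scale.** Let $k_j=\mathrm{KL}(P|_{\mathcal G_j}\|Q|_{\mathcal G_j})$. By convexity, the initial laws contribute at most $r_0^2\sigma^2/2$. Before stopping, $|\xi_r|\le3b/r_0$. Since $m_r(y)$ is continuous and $v$ is locally bounded, both drifts are bounded there. Girsanov's theorem and (3) give

$$
k_j\le\frac{r_0^2\sigma^2}{2}+\int_0^{r_j}\rho\,\mathbb E|\widehat m_\rho(Y_\rho)-m_\rho(Y_\rho)|^2\,d\rho .
$$

Since $\sum_{j:r_j\ge\rho}r_j^{-1}\le2/\rho$, equation (2) yields

$$
\sum_{j=0}^Jk_j/r_j\le\sigma^2/H+2\mathcal E_\nu(v)\le2\varepsilon_\nu. \tag{5}
$$

**Step 2: martingale decomposition.** On every path, $|O_j-O_{j-1}|\le b/r_{j-1}$. Hence $|F-f(O_j)|\le2bL/r_j$ for $j\ge-1$. By clipping, choose versions $F_j$ of $\mathbb E_P[F\mid\mathcal G_j]$ such that $|F_j-f(O_j)|\le2bL/r_j$ on every path, with $F_J=F$.

The differences $D_j=F_j-F_{j-1}$ then satisfy, on every path,

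$$
\sum_{j=0}^JD_j=F-\mathbb E_PF,\qquad |D_j|\le8bL/r_j .
$$

For two densities $p,p'$, we have

$$
p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2,\qquad \int(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p\|p').
$$

Apply this on $\mathcal G_j$. Since $\mathbb E_PD_j=0$,

$$
|\mathbb E_QD_j|\le2\sqrt{k_j\,\mathbb E_PD_j^2}+8bL\,k_j/r_j .
$$

Put $\Gamma^2=\sum_jr_j\mathbb E_PD_j^2$. Summing, and using Cauchy–Schwarz and (5), we obtain

$$
|\mathbb E_QF-\mathbb E_PF|\le2\Gamma\sqrt{2\varepsilon_\nu}+16\,bL\varepsilon_\nu. \tag{6}
$$

**Step 3: the true process rarely stops early.** From here on, all probabilities refer to the true process. By time inversion, $\xi_r=S+W'_{1/r^2}$ for a Brownian motion $W'$ independent of $S$. Within block $j$, the increment $\xi_r-\xi_{r_j}$ is a Brownian motion run for time less than $r_j^{-2}$. Lévy's maximal inequality, (4) and $2J\le H^2$ give

$$
\mathbb P(\Omega_0,\ \zeta<H)\le2J\,\mathbb P(|G|\ge b)\le H^{-8}.
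$$

Doob's inequality gives $\|\sup_{u\le H^2}|W'_u|\|_4\le2H\sqrt d$. Splitting according to whether $\zeta=H$,

$$
\omega:=\|\mathbf 1_{\Omega_0}(O_J-S)\|_2\le\sqrt d/H+H^{-2}\cdot2H\sqrt d=3\sqrt d/H .
$$

Also $\mathbb P(\Omega_0^c)\le\mathbb P(|S|\ge H)+\mathbb P(|G|\ge b-1)\le(\sigma^2+1)/H^2$. Therefore

$$
|\mathbb E_PF-\mathbb E_\nu f|\le L\omega+L\sigma\sqrt{\mathbb P(\Omega_0^c)}\le4L\varepsilon_\nu. \tag{7}
$$

**Step 4: the variance term.** Let $a_j=\mathbb E(F-F_j)^2$. Then $\mathbb ED_j^2=a_{j-1}-a_j$ and $a_J=0$, so summation by parts gives

$$
\Gamma^2=r_0a_{-1}+\sum_{j=0}^{J-1}r_ja_j .
$$

For $j\ge0$, consider the $\mathcal G_j$-measurable predictor that equals $F$ on $\{\zeta\le r_j\}$ and $\mathbb E[f(S)\mid\xi_{r_j}]$ on $\{\zeta>r_j\}$. The second event lies in $\Omega_0$, so

$$
\sqrt{a_j}\le\sqrt{\mathrm{mmse}_{r_j}(f)}+L\omega .
$$

The constant predictor $f(0)$ gives $\sqrt{a_{-1}}\le L(\sigma+\omega)$. Monotonicity gives $\sum_jr_j\,\mathrm{mmse}_{r_j}(f)\le2V_\nu(f)$, and $\sum_{j<J}r_j\le H$. By Minkowski's inequality,

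$$
\Gamma\le\sqrt{2V_\nu(f)}+\frac{L(\sigma+4.5\sqrt d)}{\sqrt H}\le\sqrt{2V_\nu(f)}+5L\sqrt{\varepsilon_\nu}.
$$

With (6) and (7), the total error is at most $4\sqrt{V_\nu(f)\varepsilon_\nu}+(16b+19)L\varepsilon_\nu$. Since $b>6$, the theorem follows. $\square$

### A.3 Proof of Theorem 5.3

Proposition 3.2 gives $\varepsilon=\bar w\varepsilon_\nu$. If $g\le f_{\widehat z}$, the definition of $\widehat z$ gives $\mathbb Eg(\widehat S)\le\mathbb Ef_{\widehat z}(\widehat S)\le0$. Hence

$$
\mathrm{Reg}(\widehat z)\le\bar w\,\mathbb E_\nu(f_{\widehat z}-g)+\bar w\big(\mathbb E_\nu g-\mathbb Eg(\widehat S)\big).
$$

Theorem 5.1 proves (b). Taking $g=f_{\widehat z}$ proves the first inequality in (a). For the second, double the first and subtract $\mathrm{Reg}(\widehat z)$ from both sides. Averaging the first over contexts gives the last claim. $\square$

### A.4 Perturbations with Small Excess Risk

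For bounded $h$ with $\mathbb E_\nu h=0$, define

$$
I(h)=\int_0^\infty\big\|\mathbb E_\nu[h(S)\mid Y_r]\big\|_2^2\,\frac{dr}{r^2}.
$$

**Lemma A.1.** Let $\nu'=(1+h)\nu$ be a probability law with $h$ bounded. Let $p_r$ and $p'_r$ be the laws of $Y_r$ under $\nu$ and $\nu'$. Then

$$
\mathcal E_{\nu'}(u_\nu)=\int_0^\infty\mathrm{KL}(p'_r\|p_r)\,\frac{dr}{r^2}\le I(h).
$$

*Proof.* Let $m'$ be the denoiser of $\nu'$. Verdú's formula [10] states that

$$
\mathrm{KL}(p'_r\|p_r)=\int_0^r\rho\,\mathbb E_{\nu'}|m'_\rho(Y_\rho)-m_\rho(Y_\rho)|^2\,d\rho .
$$

Indeed, the likelihood ratio of the two laws of $(U_\tau)_{\tau\le r^2}$ depends only on the endpoint. Their relative entropy is evaluated by (3) and Girsanov's theorem, and the drift difference is square-integrable because $h$ is bounded.

Divide by $r^2$, integrate, and use Tonelli's theorem and (2). This proves the identity. The inequality follows from $\mathrm{KL}\le\chi^2$ and $dp'_r/dp_r=1+\mathbb E_\nu[h\mid Y_r]$. $\square$

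The next lemma is the main tool for the lower bounds. It builds a perturbation that moves the mean of $f$ while changing the velocity field very little.

Let $S'$ be a conditionally independent copy of $S$ given $Y_r$, and put $D_r=f(S)-f(S')$. Thus $\frac12\mathbb ED_r^2=\mathrm{mmse}_r(f)$. For an integrable $c:(0,\infty)\to[0,\infty)$, let $C_r$ be $D_r$ clipped to $[-c(r),c(r)]$. Define

$$
\theta(r)=\tfrac12\mathbb E[D_rC_r],\qquad V^c=\int_0^\infty\theta(r)\,dr .
$$

**Lemma A.2.** For every $\nu$, every $f\in L^2(\nu)$ and every such $c$, there is a function $h$ with

$$
\mathbb E_\nu h=0,\qquad |h|\le\int_0^\infty c(r)\,dr,\qquad \mathbb E_\nu[fh]=V^c,\qquad I(h)\le16V^c .
$$

*Proof.* Let $h_r(s)=\mathbb E[C_r\mid S=s]$ and $h=\int_0^\infty h_r\,dr$. The pair $(S,S')$ is exchangeable and $C_r$ is antisymmetric in it. So, for $g\in L^2(\nu)$,

$$
\mathbb E_\nu[gh_r]=\tfrac12\mathbb E\big[(g(S)-g(S'))\,C_r\big].
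$$

Taking $g=1$ and $g=f$, and using $|h_r|\le c(r)$, proves the first three claims. Since $C_r^2\le D_rC_r$, Cauchy–Schwarz also gives

$$
|\mathbb E_\nu[gh_r]|\le\sqrt{\mathrm{mmse}_r(g)\,\theta(r)}. \tag{8}
$$

Fix $\rho>0$ and a function $\psi$ with $\mathbb E\psi(Y_\rho)^2=1$. Put $g(S)=\mathbb E[\psi(Y_\rho)\mid S]$. We claim that

$$
\mathrm{mmse}_r(g)\le\min\{1,\rho^2/r^2\}. \tag{9}
$$

The bound $1$ follows from $\mathbb Eg^2\le1$. For $r\ge\rho$, let $k=\lfloor r^2/\rho^2\rfloor$. Take copies $Y^{(1)},\dots,Y^{(k)}$ of $Y_\rho$ that are conditionally independent given $S$. Their sum divided by $\sqrt k$ is sufficient for $S$, and it is an observation at level $\sqrt k\rho\le r$. Hence the mean squared error of any predictor based on these copies is at least $\mathrm{mmse}_r(g)$. With $a=\sqrt k/(1+\sqrt k)$,

$$
\mathbb E\Big(g(S)-\frac ak\sum_{i=1}^k\psi(Y^{(i)})\Big)^2=(1-a)^2\,\mathbb Eg^2+\frac{a^2}{k}(1-\mathbb Eg^2)=\frac1{(1+\sqrt k)^2}\le\frac{\rho^2}{r^2}.
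$$

This proves (9).

Now $\mathbb E[\psi(Y_\rho)h(S)]=\int\mathbb E_\nu[gh_r]\,dr$. Apply (8) and (9), and take the supremum over $\psi$:

$$
\frac{\|\mathbb E[h(S)\mid Y_\rho]\|_2}{\rho}\le\int_0^\infty\frac{\sqrt{\theta(r)}}{\max\{\rho,r\}}\,dr .
$$

The symmetric kernel $1/\max\{\rho,r\}$ has operator norm at most $4$ on $L^2(0,\infty)$. This classical fact follows from Schur's test, because

$$
\int_0^\infty\frac{r^{-1/2}}{\max\{\rho,r\}}\,dr=4\rho^{-1/2}.
$$

Therefore $I(h)\le16\int\theta(r)\,dr=16V^c$. $\square$

### A.5 Proof of Proposition 5.4

Here $\nu=q$. We may assume $\overline M:=\mathbb EM(T,S_T)<\infty$. Put $\phi=\phi_z-\phi_{z^\star}$, so that $|\nabla\phi|^2\le4M$. The chain rule and the adjoint equation give

$$
f_z(S_1)-\phi(0,S_0)=\int_0^1\nabla\phi(t,S_t)^\top\big(\Delta-u_q(t,S_t)\big)\,dt .
$$

The integrand is integrable over time and probability by Cauchy–Schwarz.

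Take $h$ from Lemma A.2 for $f_z$, and let $\kappa=\mathbb E[h(S_1)(\Delta-u_q(T,S_T))\mid T,S_T]$. Multiply the last display by $h(S_1)$, which is centered and independent of $S_0$. Taking expectations,

$$
V^c=\mathbb E[\nabla\phi(T,S_T)^\top\kappa]\le\sqrt{4\overline M\,\mathbb E|\kappa|^2}.
$$

For small $a>0$, let $\nu'=(1+ah)q$. Bayes' rule gives $u_{\nu'}-u_q=a\kappa/(1+a\,\mathbb E[h(S_1)\mid T,S_T])$. Lemmas A.1 and A.2 then imply

$$
\frac{a^2\,\mathbb E|\kappa|^2}{1+a\|h\|_\infty}\le\mathcal E_{\nu'}(u_q)\le16a^2V^c .
$$

Letting $a\downarrow0$ gives $\mathbb E|\kappa|^2\le16V^c$. Since $V^c$ is finite, $V^c\le64\overline M$. Finally take $c(r)=k\mathbf 1\{r\le k\}$. As $k\to\infty$, monotone convergence gives $V^c\uparrow V(z)$. $\square$

### A.6 Proof of Theorem 5.5

Fix $z$. Apply Lemma A.2 to $f_z$, with $c(r)=2bL/r$ on $[1/H,H]$ and $c=0$ elsewhere. Then $|h|\le4bL\log H$.

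**Step 1: clipping loses little.** Let $\sigma^2=\mathbb E_\nu|S|^2$. Since $\mathrm{mmse}_r(f_z)\le L^2\min\{\sigma^2,d/r^2\}$, the levels outside $[1/H,H]$ contribute at most $L^2(d+\sigma^2)/H$ to $V_\nu(f_z)$.

Both $G=Y_r-rS$ and $G'=Y_r-rS'$ are standard Gaussian, and $|D_r|\le2L\max\{|G|,|G'|\}/r$. For $r\in[1/H,H]$, Cauchy–Schwarz and (4) therefore give

$$
\mathrm{mmse}_r(f_z)-\theta(r)\le\frac{4L^2}{r^2}\,\mathbb E\big[|G|^2\mathbf 1\{|G|>b\}\big]\le\frac{4\sqrt3\,L^2d}{r^2H^6}.
$$

The integral of the right side is at most $L^2d/H$. Thus $\bar wV^c\ge V(z)-2L^2N/H\ge V(z)-2L^2\varepsilon$, and

$$
\kappa:=\sqrt{\bar wV^c\varepsilon/32}\ \ge\ \sqrt{V(z)\varepsilon/32}-L\varepsilon/4 .
$$

Because $b\log H\ge1$ and $z$ is arbitrary, it suffices to prove

$$
3\,\mathfrak M(\varepsilon)\ge\kappa-\mathrm{Reg}(z)-\tfrac14bL\varepsilon\log H. \tag{10}
$$

**Step 2: two laws sharing one field.** If $\kappa\le\frac14bL\varepsilon\log H$, then (10) is trivial. Otherwise put $a=\varepsilon/(32\kappa)$. Then

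$$
|ah|\le\tfrac12,\qquad \bar waV^c=\kappa,\qquad 32\,\bar wa^2V^c=\varepsilon .
$$

Define $q^\pm=(1\pm ah)q/(1\pm a\mathbb E_qh)$. These laws lie between $q/3$ and $3q$. Their tilted laws are $\nu^\pm=(1\pm ah)\nu$, and their mean weights are $\bar w/(1\pm a\mathbb E_qh)\in[2\bar w/3,2\bar w]$. By Proposition 3.2 and the two lemmas,

$$
E_w(u_\nu;q^\pm)\le2\bar w\cdot16a^2V^c=\varepsilon .
$$

So $q^\pm\in\mathcal Q_\varepsilon$.

**Step 3: no decision suits both.** Compare an arbitrary decision $y$ with $z^\star$ under $q^+$, and with $z$ under $q^-$. Since regrets are nonnegative,

$$
\begin{aligned}
\mathrm{Reg}(y;q^+)+\mathrm{Reg}(y;q^-)&\ge\tfrac23\bar w\big(\mathbb E_{\nu^+}f_y+\mathbb E_{\nu^-}(f_y-f_z)\big)\\
&=\tfrac23\big(2\,\mathrm{Reg}(y)-\mathrm{Reg}(z)+\kappa\big)\\
&\ge\tfrac23\big(\kappa-\mathrm{Reg}(z)\big).
\end{aligned}
$$

Averaging over $y\sim\pi$ and over the two laws proves (10). $\square$

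### A.7 Proof of Proposition 5.6

We use the standard random-codebook idea: two well-separated clouds can look alike under moderate noise. Draw two independent sets $\mathcal C_0,\mathcal C_1$, each of $k=\lceil e^{d/10}\rceil$ independent standard Gaussian points. Let $q_i$ be uniform on $\mathcal C_i$, and let $p^i_r$ be the corresponding law of $Y_r$. Put $\gamma_r=\mathcal N(0,(1+r^2)I_d)$.

Chernoff's bound gives $\mathbb P(\chi^2_d\le d/4)\le e^{-0.3d}$. So the sets are within distance $\sqrt{d/2}$ with probability at most $k^2e^{-0.3d}\le4e^{-d/10}<1/2$.

The law $p_r^i$ is an average of $k$ independent Gaussian densities with mean $\gamma_r$. A Gaussian integral gives

$$
\mathbb E\,\chi^2(p^i_r\|\gamma_r)=\frac{(1+r^2)^d-1}{k}.
$$

The function $((1+r^2)^d-1)/r^2$ is increasing. With $\rho=10^{-1/2}$, it follows that

$$
\mathbb E\sum_{i=0}^1\int_0^\rho\chi^2(p^i_r\|\gamma_r)\,\frac{dr}{r^2}\le\frac{2e^{d\rho^2}}{k\rho}\le2\sqrt{10}.
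$$

By Markov's inequality, we can fix sets at distance at least $\sqrt{d/2}$ for which this sum is at most $4\sqrt{10}$.

Let $\nu=(q_0+q_1)/2$, with channel laws $p_r$. The sum $\sum_i\mathrm{KL}(p^i_r\|p_r)$ is at most $\sum_i\mathrm{KL}(p^i_r\|\gamma_r)$, and also at most $2\log2$. Use the first bound for $r\le\rho$ and the second for $r>\rho$. Lemma A.1 gives

$$
\mathcal E_{q_0}(u_\nu)+\mathcal E_{q_1}(u_\nu)\le(4+2\log2)\sqrt{10}<18 .
$$

Now multiply all points by $\varepsilon/18$, and use the field of the rescaled mixture. A change of variables in Lemma A.1 multiplies both excess risks by the same factor, so they are at most $\varepsilon$. The sets are now at distance at least $D=(\varepsilon/18)\sqrt{d/2}$.

Take $\ell(z_i,s)=\min\{D,\min_{s'\in\mathcal C_i}|s-s'|\}$. Under $q_i$, the loss of $z_i$ is constantly $0$ and that of $z_{1-i}$ is constantly $D$. Hence $V\equiv0$, and every randomized decision has expected regret at least $D/2\ge\sqrt d\,\varepsilon/51$ under one law. $\square$

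### A.8 Proof of Theorem 5.8

**Upper bound.** Constants below depend only on the listed parameters. Note that $1\le w\le C$, so $\nu$ also satisfies a margin condition. Put $f=f_{\widehat z}$ and $\delta=|\widehat z-z^\star|$. We may assume $\delta>0$. There is a constant $c_1\ge1$ such that, for $s,s'\in\mathcal S$:

1. $|f(s)|\le c_1\delta$.
2. If $|s-s'|<\mathrm{dist}(s)$, then $|f(s)-f(s')|\le c_1|s-s'|$.
3. If $|s-s'|<\mathrm{dist}(s)-c_1\delta$, then $|f(s)-f(s')|\le c_1\delta|s-s'|$.

The first holds because $\ell$ is uniformly Lipschitz in $z$. The second holds because $w(s)=w(s')$ and $\ell$ is uniformly Lipschitz in $s$.

For the third, the hinge arguments for $\widehat z$ and $z^\star$ differ by $O(\delta)$ on $\mathcal S$. The argument for $z^\star$ has absolute value at least $\mathrm{dist}(\cdot)/\sqrt d$, since $|p^\star|\ge1/\sqrt d$. For large $c_1$, both arguments therefore have the same constant sign on the segment from $s$ to $s'$. On that segment $f$ is affine with slope $O(\delta)$.

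For a constant $\Lambda\ge2c_1$, take the Lipschitz lower envelope

$$
g(s)=\inf_{s'\in\mathcal S}\{f(s')+\Lambda|s-s'|\}.
$$

It is $\Lambda$-Lipschitz, with $g\le f$ and $|g|\le c_1\delta$. By property 1, points at distance at least $2c_1\delta/\Lambda$ cannot lower the infimum below $f(s)$. By property 2, it follows that $g=f$ wherever $\mathrm{dist}>2c_1\delta/\Lambda$, and in particular wherever $\mathrm{dist}>c_1\delta$. The margin condition gives $\bar w\,\mathbb E_\nu(f-g)\le C\delta^2/\Lambda$. Fix $\Lambda$ large enough that

$$
\bar w\,\mathbb E_\nu(f-g)\le\mu\delta^2/2\le\mathrm{Reg}(\widehat z)/2 .
$$

We next bound $V_\nu(g)$. For $r\le1$, use $\mathrm{mmse}_r(g)\le c_1^2\delta^2$. For $r>1$, predict $g(S)$ by $g(\Pi(S+G/r))$. The projected point is within $|G|/r$ of $S$. There are two cases.

- If $\mathrm{dist}(S)>c_1\delta+|G|/r$, then $g=f$ at both points. By property 3, the error is at most $c_1\delta|G|/r$.
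- Otherwise the error is at most $\min\{2c_1\delta,\Lambda|G|/r\}$. Given $G$, this case has probability at most $C(\delta+|G|/r)$.

Hence, for $r>1$,

$$
\mathrm{mmse}_r(g)\le C\Big[\frac{\delta^2}{r^2}+\Big(\delta+\frac1r\Big)\min\{\delta^2,r^{-2}\}\Big].
$$

Splitting the integral at $\max\{1,1/\delta\}$ gives $V_\nu(g)\le C\delta^2\log(2+1/\delta)$. Theorem 5.3(b) now yields

$$
\mathrm{Reg}(\widehat z)\le C\delta\sqrt{\varepsilon\log(2+1/\delta)}+Cb\varepsilon .
$$

The function $u^2\log(2+1/u)$ is increasing, so we may replace $\delta$ by $\delta'=\max\{\delta,\sqrt\varepsilon\}$. We have $\delta'^2\le\mathrm{Reg}(\widehat z)/\mu+\varepsilon$ and $\log(2+1/\delta')\le2\log(2+1/\varepsilon)$. By the arithmetic–geometric mean inequality, the first term is at most $\frac12\mathrm{Reg}(\widehat z)+C\varepsilon\log(2+1/\varepsilon)$. This proves (a).

**Lower bound.** With $y=-\eta$, the loss is $|s-y|-2s$, so the task is to find a median. Let $\nu$ be uniform on $[-1,1]$ and $f=\operatorname{sign}$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

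For $r\ge1$, pair $s$ with $-s$ and use $(1-\psi)^2+(1+\psi)^2\ge2$ for any predicted value $\psi$. This gives

$$
\mathrm{mmse}_r(f)\ge\int_0^{1/r}\!\!\int_{\mathbb R}\min\{\varphi(u-rs),\varphi(u+rs)\}\,du\,ds\ge\frac{2\Phi(-1)}{r}\ge\frac{0.3}{r}.
$$

Apply Lemma A.2 with $c(r)=2\cdot\mathbf 1\{r\le\varepsilon^{-1/2}\}$. Clipping is inactive on this range. Thus $|h|\le2\varepsilon^{-1/2}$ and $V^c\ge0.15\log(1/\varepsilon)\ge1$.

Put $a=\frac14\sqrt{\varepsilon/V^c}$ and $q^\pm=(1\pm ah)\nu$. Since $|ah|\le1/2$, both densities lie in $[1/4,3/4]$. Both risks therefore have second derivative in $[1/2,3/2]$ almost everywhere on $[-1,1]$. Assumption 5.7 follows with $K=3$ and $\mu=1/4$. By Lemma A.1, the field $u_\nu$ has excess risk at most $16a^2V^c=\varepsilon$ under both laws.

Let $\vartheta=aV^c=\mathbb E_{q^+}f\le1/2$. Under $q^+$, the risk has derivative $-\vartheta$ at $0$. Its value at $2\vartheta/3$ is thus at least $\vartheta^2/3$ below its value at $0$. By convexity, every $y\le0$ has regret at least $\vartheta^2/3$. Symmetrically, every $y\ge0$ has regret at least $\vartheta^2/3$ under $q^-$. Every randomized decision therefore has expected regret at least

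$$
\frac{\vartheta^2}{6}=\frac{\varepsilon V^c}{96}\ge\frac{\varepsilon\log(1/\varepsilon)}{640}
$$

under one of the two laws. $\square$

## B Limitations

Our results use a Gaussian base law. This is the choice in the experiments of [1], although (1) allows other bases. The upper bounds concern the sampler and decision rule of Section 4, and we claim no such bounds for the uncorrected ODE decision. Like (1), they omit time-discretization and finite-scenario errors.

Theorem 5.5 is informative only when the modulus exceeds its linear remainder, which is why Theorem 5.8(b) has a separate proof. We do not know whether the logarithmic factors in the remainders are necessary. Finally, the lower bounds describe what can be inferred from a field and its excess risk. They do not constrain methods that also consult the training data.
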